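# How Much Must a Nearest Neighbor Classifier Remember?

Claude

*Autonomous unpublished manuscript*

## Abstract

A nearest neighbor classifier keeps its whole training set but reports only a label. We determine how far it can be compressed. Consider a model that, given a query, must output with probability $1-\delta$ the label of a $(1+\epsilon)$-approximate nearest neighbor among $n$ high-dimensional points with $q$ labels. For every fixed $q\ge2$, the optimal expected size of such a model is
$$\Bigl(1-\frac{q\delta}{q-1}+o(1)\Bigr)\frac{n\log_2 n}{4\epsilon^2}\ \text{ bits}$$
as $n\to\infty$ and $\epsilon\to0$. To our knowledge, even the order of growth was open for binary labels and constant error. We also determine the optimal size of distance-sensitive Bloom filters with two-sided error.

The main contribution is the lower bound. It builds on the singleton argument of Brown, Bun, Feldman, Smith and Talwar, in which the predictor must name the example that generated the query. We show that in moderate dimension, merely distinguishing the query from noise costs the same amount of information.

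## 1 Introduction

The nearest neighbor rule needs no training and is often accurate, but its memory grows with the data. A long line of work shrinks it by discarding examples, learning prototypes or quantizing coordinates [Har68, GKN14, GSG+17]. Indyk and Wagner [IW18] proved the best general guarantee we know of: $O(\epsilon^{-2}n\log n\log(1/\epsilon))$ bits suffice to find an approximate nearest neighbor, and hence to report its label.

Finding the neighbor may be more than a classifier needs. An index has $\log n$ bits, whereas a binary label has one. When queries are exact copies of training points, this saves a logarithmic factor: a Bloomier filter returns the labels using $O(n)$ bits [CKRT04]. We ask whether a similar saving is possible when queries are only near the training points. We show that it is not, and we find the exact leading constant.

**Problem setting.** A *data set* consists of at most $n$ points $x_j\in\mathbb R^d$ with labels in $[q]$. Pairwise distances are at least $1$ and norms are at most $\Phi=n^c$, for a fixed $c\ge2$.

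A *compressed classifier* consists of an encoder and a predictor that share random coins. The encoder maps the data set to a string in a prefix-free code. The predictor sees this string and a query $y$, and outputs a label. Neither is computationally restricted. We write $M$ for the string together with the coins.

The classifier is *$(\epsilon,\delta)$-accurate* if, for every data set and query, with probability at least $1-\delta$ it outputs the label of some $x_j$ satisfying
$$\|y-x_j\|\le(1+\epsilon)\min_i\|y-x_i\|.$$
Its *size* is the largest expected string length over data sets.

Logarithms written $\log$ are binary. Our asymptotic statements fix $q$, $c$ and the error probabilities. They hold along every sequence with
$$n\to\infty,\qquad \epsilon\to0,\qquad \epsilon\ge 1/n,\qquad d\epsilon^2/\log n\to\infty. \tag{1}$$

**Example 1.1.** Draw $x_1,\dots,x_n$ uniformly from $\{\pm1\}^m$ and give them labels $b_j\in\{\pm1\}$. Let the query $Z$ be a noisy copy of a random $x_J$, with correlation $\rho\approx2\epsilon$ in each coordinate. The argument of Brown et al. [BBF+21] shows that recovering $J$ takes $\Omega(n\log n/\rho^2)$ bits.

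If $m\gg n/\rho^2$, the label is cheaper. We have $\langle\sum_jb_jx_j,Z\rangle=b_J\rho m\pm O(\sqrt{nm})$, so a single linear classifier succeeds with normalized margin about $\rho/\sqrt n$. It can be stored as $O(n/\rho^2)$ random hyperplane signs. ∎

### 1.1 Our Contributions

The saving in Example 1.1 is not available in general.

**Theorem 1.2** (Informal; see Theorem 3.1). *For $q\ge2$ and $0<\delta<1-1/q$, the smallest size of an $(\epsilon,\delta)$-accurate classifier is*
$$\Bigl(1-\frac{q\delta}{q-1}+o(1)\Bigr)\frac{n\log n}{4\epsilon^2}.$$

Since this holds along every sequence in (1), it implies that the size is $\Theta(\epsilon^{-2}n\log n)$ whenever $1/n\le\epsilon\le\epsilon_0$ and $d\ge C\epsilon^{-2}\log n$. Here $\epsilon_0$ and $C$ depend only on $q,\delta,c$.

The lower bound applies to mutual information under an explicit distribution. With probability $1-o(1)$, a query from this distribution has only one acceptable label.

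The closest lower bounds are the following.

- Indyk and Wagner [IW18, Theorem B.1] prove that search needs $\Omega(\epsilon^{-2}n\log n)$ bits when $\delta<1/n^2$. Passing to constant error by repetition loses the factor $\log n$.
- Brown et al. [BBF+21] obtain the logarithm at constant error, but each of their singletons has its own label. The logarithm is the entropy of the answer.
- Feldman, Kornowski and Lyu [FKL25] apply strong data processing inequalities to binary problems. A binary answer certifies only a constant amount of information about the query. This yields $\Omega(1/\rho^2)$ bits for a singleton at correlation $\rho$.

For binary labels and constant error, these methods reach at most order $n/\epsilon^2$. We close the gap between that and the upper bound of [IW18].

**Implications.** As $\delta$ becomes small, the leading constant stops depending on the number of labels. A binary classifier must then store as much as our matching construction, which identifies the neighbor.

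Tolerating error gives only the obvious saving. To leading order, it is optimal to toss a biased coin and either store a full model or store nothing and guess.

**Variations on the main result.** A *distance-sensitive filter* [KM06] reports whether a query is within distance $r$ of the data or farther than $(1+\epsilon)r$. Goswami, Pagh, Silvestri and Sivertsen [GPSS17] give space bounds when false negatives are forbidden. We allow both kinds of error.

**Theorem 1.3** (Informal; see Theorem 4.1). *The optimal size of a filter with false positive rate $\delta_+$ and false negative rate $\delta_-$ is $(1-\delta_+-\delta_-+o(1))\,n\log n/(4\epsilon^2)$.*

Our lower bounds also apply when the string length has a hard cap. We do not determine the constant in that model, or for a fixed $\epsilon$.

### 1.2 Techniques: Singletons, Fingerprints, and Random Head Starts

**Singletons.** The key idea of [BBF+21] is that the encoder does not know which example will be tested, so it must pay for all of them. A strong data processing inequality shows that information about an example shrinks by a factor $\rho^2$ on its way to the query, as in the Gap-Hamming bound of Hadar et al. [HLPS19]. Naming $J$ places the query in a region of measure about $1/n$. Each example therefore costs $\log n/\rho^2$ bits.

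**Fingerprints.** A binary classifier has no such small regions, so we construct them. Given the model, the query density is a mixture over the possible values of $x_J$. We reveal a few random coordinates of $x_J$, its *fingerprint*, and split the mixture into candidates that resemble the fingerprint and candidates that do not.

The first part has weight $n^{-1+o(1)}$, so it can be large only on a tiny region. The query avoids that region unless the model has paid the full price for $x_J$. Here we use hypercontractivity, the strong-converse form of the data processing step.

A second moment calculation shows that what remains is essentially uniform. This step needs moderate dimension, as Example 1.1 suggests. The conclusion is all-or-nothing: examples stored below the full price give almost no advantage over guessing.

**Random head starts.** In the plain singleton task, a classifier could omit one class and use it as the default answer. To obtain the right constant, we let the query favor a random class by a random amount. We choose the distribution of that amount so that no allocation of bits among examples does better than the coin-tossing strategy.

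### 1.3 Related Concepts: Metric Compression, Identification, and Soft Covering

**Metric compression.** Tight bounds are known for storing distances among the training points, with additive [AK17] or relative [IW22] error. Those problems have no unseen query.

**Identification.** Information theorists have studied the storage needed to identify a pattern from a noisy observation [WO08, Tun09]. As in [BBF+21], the answer is an index.

**Soft covering.** Our central lemma resembles the soft covering lemma [Wyn75, HV93], which says that sufficiently many random codewords make a channel's output look like noise. Here an arbitrary encoder chooses the mixture components jointly after seeing the data. We handle the dependence by drawing twice from the posterior given the model. That device also appears, for a different purpose, in the Gap-Hamming appendix of [BBF+21].

### 1.4 Organization of This Paper

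Section 2 proves the central lemma. Sections 3 and 4 apply it to classifiers and filters. Appendix A constructs the sketch used to show that the lower bounds are tight.

## 2 Singletons Without Names

Information is measured in nats. Let $\gamma$ be the uniform distribution on $\{\pm1\}^m$. All integrals and function norms are with respect to $\gamma$.

A *$\rho$-copy* of $x$ is a vector $Z$ of independent signs with $\mathbb E Z_i=\rho x_i$. Its density is $L_x(z)=\prod_i(1+\rho x_iz_i)$. Write $T_\rho f(x)=\mathbb Ef(Z)$. We use Bonami's hypercontractive inequality (see [O'D14]):
$$\|T_\rho f\|_r\le\|f\|_p\qquad\text{if }1\le p\le r\text{ and }\rho^2(r-1)\le p-1. \tag{2}$$

We also use Hoeffding's inequality. An average of $b$ independent signs exceeds its mean by $\tau$ with probability at most $e^{-b\tau^2/2}$, and the same bound holds for the lower tail.

### 2.1 The Central Lemma

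**Definition 2.1** (Singleton experiment). Let $\omega$ be large, $k\ge e^\omega$ and $0<\epsilon\le e^{-\omega}$. Put
$$\Lambda=\ln k,\qquad m=\lceil\omega\Lambda/\epsilon^2\rceil,\qquad\zeta=\omega^{-1/3}.$$
Let $x_1,\dots,x_k$ be independent draws from $\gamma$, and let $M$ be any random variable jointly distributed with them. Set $U=x_J$ for an independent uniform $J\in[k]$. Let $\nu_M$ be the law of $U$ given $M$, and define
$$R=\ln\bigl(2^m\nu_M(U)\bigr).$$

The variable $R$ measures how much the model knows about the example being tested. In this section, $o(1)$ tends to zero as $\omega\to\infty$, uniformly in everything else.

**Lemma 2.2.** $\mathbb E\max(R,0)\le1+\frac1k\sum_jI(x_j;M)$.

*Proof.* Since $U$ is independent of $J$,
$$\mathbb ER=I(U;M)\le I(U;M\mid J)=\frac1k\sum_jI(x_j;M).$$
Also $\mathbb E\max(-R,0)\le\mathbb Ee^{-R}\le1$. ∎

**Lemma 2.3** (Central lemma). *Let $\rho\in[\epsilon,4\epsilon]$. Let $Z$ be a $\rho$-copy of $U$, generated with fresh noise, and let $Z_0\sim\gamma$ be independent of $M$. Every function $f$ with values in $[0,1]$ satisfies*
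$$\mathbb Ef(M,Z)\le\mathbb Ef(M,Z_0)+\Pr\bigl[\rho^2R>(1-\zeta)\Lambda\bigr]+o(1).$$

### 2.2 Two Draws from the Posterior

Given $M$, draw $U'\sim\nu_M$ independently of everything else. Set
$$t=2\lceil\Lambda/\omega\rceil,\qquad\tau=\omega^{-3}.$$
Because $\Lambda\ge\omega$, the even integer $t$ lies in $[2\Lambda/\omega,4\Lambda/\omega]$.

We first show that $U$ and $U'$ are close only about as often as two random indices coincide.

**Lemma 2.4.** $\Pr[\langle U,U'\rangle>\tau m]\le2k^{-1+12\ln\omega/\omega}$.

*Proof.* Conditional independence and Jensen's inequality give
$$\mathbb E\langle U,U'\rangle^t=\mathbb E\bigl\|\mathbb E[U^{\otimes t}\mid M]\bigr\|^2\le\mathbb E\Bigl\|\frac1k\sum_jx_j^{\otimes t}\Bigr\|^2\le\frac{m^t}k+(tm)^{t/2}.$$
The last step separates equal and unequal indices and uses $\mathbb E\langle x_1,x_2\rangle^t\le(t-1)!!\,m^{t/2}$.

Since $t/m\le\epsilon^2\le e^{-2\omega}$, we have $(t/m)^{t/2}\le k^{-2}$. Markov's inequality bounds the probability by $2\tau^{-t}/k$. Finally, $\tau^{-t}\le k^{12\ln\omega/\omega}$. ∎

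The second moment of the query density is governed by the kernel
$$K(x,x')=\int L_xL_{x'}=\prod_i(1+\rho^2x_ix_i').$$

**Lemma 2.5.** *Let $B\subseteq\{\pm1\}^m$ be any set determined by $M$, and let $\beta=\nu_M(B)$. Then*
$$\mathbb E\bigl[K(U,U')\,\mathbf 1\{U,U'\in B,\ \langle U,U'\rangle\le3\tau m\}\bigr]\le\mathbb E\beta^2+o(1).$$

*Proof.* Let $\lambda=\operatorname{artanh}(\rho^2)$, so that $K(x,x')=e^{\lambda\langle x,x'\rangle}/\cosh^m\lambda$. For large $\omega$,
$$\omega\Lambda\le\rho^2m\le\lambda m\le20\omega\Lambda. \tag{3}$$
Define
$$Q(u)=\sum_{i=0}^t\frac{u^i}{i!},\qquad K_t(x,x')=\frac{Q(\lambda\langle x,x'\rangle)}{\cosh^m\lambda}.$$
This kernel has three properties.

*(a) It is positive, and $K\le(1+o(1))K_t$ whenever $\langle x,x'\rangle\le3\tau m$.* For $u\le0$, Taylor's theorem gives $Q(u)\ge e^u$, because $t$ is even. For $u\ge0$ positivity is clear. For $0\le u\le3\tau\lambda m$, Markov's inequality gives
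$$e^{-u}Q(u)=\Pr[\mathrm{Poisson}(u)\le t]\ge1-u/t\ge1-30/\omega.$$

*(b) With $\chi_S(x)=\prod_{i\in S}x_i$, we have $K_t(x,x')=\sum_Sa_S\chi_S(x)\chi_S(x')$, where $0\le a_S\le\rho^{2|S|}$.* Each power of $\langle x,x'\rangle$ has nonnegative coefficients in this expansion. The full series $K$ has coefficients $\rho^{2|S|}$.

*(c) Its diagonal is $k^{o(1)}$.* Since $\lambda m\ge t$,
$$K_t(x,x)\le Q(\lambda m)\le(e\lambda m/t)^t\le(10e\omega^2)^{4\Lambda/\omega}.$$

Let $\psi(x)=(\sqrt{a_S}\chi_S(x))_{S\ne\emptyset}$ and $\widehat\Sigma=\frac1k\sum_j\psi(x_j)\psi(x_j)^\top$. Jensen's inequality and then Cauchy–Schwarz give
$$\begin{aligned}
\mathbb E[K_t(U,U')\mathbf 1\{U,U'\in B\}]
&=a_\emptyset\mathbb E\beta^2+\mathbb E\bigl\|\mathbb E[\psi(U)\mathbf 1_B(U)\mid M]\bigr\|^2\\
&\le\mathbb E\beta^2+\mathbb E\Bigl\|\frac1k\sum_j\psi(x_j)\mathbf 1_B(x_j)\Bigr\|^2\\
&\le\mathbb E\beta^2+\mathbb E\|\widehat\Sigma\|_{\rm op}.
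\end{aligned}$$
By (b), $\mathbb E\widehat\Sigma$ is diagonal with entries at most $\rho^2$. By independence and (c),
$$\mathbb E\|\widehat\Sigma-\mathbb E\widehat\Sigma\|_F^2\le\mathbb E\|\psi(x_1)\|^4/k\le k^{-1+o(1)}.$$
Hence $\mathbb E\|\widehat\Sigma\|_{\rm op}=o(1)$, and (a) finishes the proof. ∎

### 2.3 Proof of the Central Lemma

Let $R_0=(1-\zeta)\Lambda/\rho^2$. Define the following objects, all determined by $M$:
$$B=\{x:\nu_M(x)\le e^{R_0}2^{-m}\},\qquad\beta=\nu_M(B),\qquad p=\sum_{x\in B}\nu_M(x)L_x.$$
Given $M$, the function $p$ is the density of $Z$ restricted to the event $U\in B$. Its integral is $\beta$.

We will prove
$$\mathbb E\|p-\beta\|_1=o(1). \tag{4}$$
This suffices, because
$$\mathbb Ef(M,Z)\le\Pr[U\notin B]+\mathbb E\int f(M,\cdot)\,p\le\Pr[R>R_0]+\mathbb Ef(M,Z_0)+\mathbb E\|p-\beta\|_1.$$

**Step 1: The fingerprint.** Let $b=\lceil\omega^8\Lambda\rceil$. Draw coordinates $\mathbf i=(i_1,\dots,i_b)$ independently and uniformly from $[m]$, and set $W=(U_{i_1},\dots,U_{i_b})$. Say that $x$ *matches* $w\in\{\pm1\}^b$ if $\sum_lx_{i_l}w_l>2\tau b$.

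Condition on $(M,U,U')$ and apply Hoeffding's inequality over $\mathbf i$.

- If $\langle U,U'\rangle\le\tau m$, then $U'$ matches $W$ with probability at most $e^{-\omega^2\Lambda/2}$.
- If $\langle U,U'\rangle>3\tau m$, then $U'$ fails to match $W$ with probability at most $e^{-\omega^2\Lambda/2}$.

By (3), $K\le e^{20\omega\Lambda}$ everywhere. Lemmas 2.4 and 2.5 therefore give
$$\Pr[U'\text{ matches }W]\le3k^{-1+12\ln\omega/\omega}, \tag{5}$$
$$\mathbb E\bigl[K(U,U')\mathbf 1\{U,U'\in B,\ U'\text{ does not match }W\}\bigr]\le\mathbb E\beta^2+o(1). \tag{6}$$

Split the sum defining $p$ as $p=p_w^++p_w^-$, according to whether $x$ matches $w$. Put
$$F_w=\{z:p_w^+(z)>1/\omega\}.$$
These objects depend only on $(M,\mathbf i,w)$.

**Step 2: If $U\in B$, the query rarely lands in $F_W$.** Markov's inequality gives $\gamma(F_w)\le\omega\,\nu_M\{x:x\text{ matches }w\}$. Call $w$ *rare* if
$$\gamma(F_w)\le k^{-1+15\ln\omega/\omega}.$$
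By (5), Markov's inequality and $\Lambda\ge\omega$,
$$\Pr[W\text{ is not rare}]\le3\omega k^{-3\ln\omega/\omega}\le3\omega^{-2}.$$

Fix $M$, $\mathbf i$ and a rare $w$. Let $C_w=\{x:T_\rho\mathbf 1_{F_w}(x)>1/\omega\}$. Apply Markov's inequality and (2) with exponents $1+\sqrt\omega$ and $r=\sqrt\omega/\rho^2$:
$$\gamma(C_w)\le\omega^r\gamma(F_w)^{r/(1+\sqrt\omega)}\le\exp\left(-\frac\Lambda{\rho^2}\left[\frac{\sqrt\omega}{1+\sqrt\omega}\Bigl(1-\frac{15\ln\omega}\omega\Bigr)-\frac{\sqrt\omega\ln\omega}\Lambda\right]\right).$$
The bracket is $1-O(\ln\omega/\sqrt\omega)$, which is at least $1-\zeta/2$ for large $\omega$. By the definition of $B$,
$$\nu_M\Bigl(B\cap\bigcup_{w\text{ rare}}C_w\Bigr)\le2^be^{R_0}e^{-(1-\zeta/2)\Lambda/\rho^2}=2^be^{-\zeta\Lambda/(2\rho^2)}=o(1).$$
The last step uses $b\le2\omega^8\Lambda$ and $\rho^{-2}\ge e^{2\omega}/16$.

Given $(M,\mathbf i,U)$ with $U\notin C_W$, the probability that $Z\in F_W$ is at most $1/\omega$. Combining the three bounds,
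$$\Pr[U\in B,\ Z\in F_W]=o(1). \tag{7}$$

**Step 3: The remainder is flat.** Given $M$, let $g$ be the density of $Z$ restricted to the event $\{U\in B,\ Z\notin F_W\}$. Then $0\le g\le p$, and (7) says that $\mathbb E\int(p-g)=o(1)$. By the definition of $F_W$,
$$\mathbb E\int g^2\le\mathbb E\int gp=\mathbb E\bigl[p(Z)\mathbf 1\{U\in B,Z\notin F_W\}\bigr]\le\frac1\omega+\mathbb E\bigl[p_W^-(Z)\mathbf 1\{U\in B\}\bigr].$$
Since $\mathbb E[L_{U'}(Z)\mid M,U,U',\mathbf i]=K(U,U')$, the last expectation equals the left side of (6). Thus $\mathbb E\int g^2\le\mathbb E\beta^2+o(1)$. Expanding the square,
$$\mathbb E\int(g-\beta)^2\le2\,\mathbb E\Bigl[\beta\Bigl(\beta-\int g\Bigr)\Bigr]+o(1)=o(1).$$
Finally, $\|p-\beta\|_1\le\|p-g\|_1+\|g-\beta\|_2$, which proves (4). ∎

## 3 Nearest Neighbor Classification

### 3.1 Task Description and Main Result

**Theorem 3.1.** *Fix $q\ge2$ and $0<\delta<1-1/q$, and assume (1).*

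1. *There is a distribution on data sets $X$ under which every $(\epsilon,\delta)$-accurate classifier satisfies*
$$I(X;M)\ge\Bigl(1-\frac{q\delta}{q-1}-o(1)\Bigr)\frac{n\ln n}{4\epsilon^2}.$$
2. *There is an $(\epsilon,\delta)$-accurate classifier of size at most*
$$\Bigl(1-\frac{q\delta}{q-1}+o(1)\Bigr)\frac{n\log n}{4\epsilon^2}.$$

The coins are independent of $X$ and the code is prefix-free. The size is therefore at least $I(X;M)/\ln2$, so the two bounds match.

Set
$$k=\lfloor n/q\rfloor,\qquad\omega=\min\Bigl\{\ln k,\ \ln\frac1\epsilon,\ \frac{d\epsilon^2}{2\ln k}\Bigr\},$$
and take $\Lambda,m,\zeta$ from Definition 2.1. Under (1), $\omega\to\infty$ and eventually $m+q\le d$. We work in $\mathbb R^{m+q}$ and pad with zeros. Put
$$\xi=2\epsilon/\sqrt\omega,\qquad\rho_0=2\epsilon+2\epsilon^2+2\xi=(2+o(1))\epsilon.$$

**Definition 3.2** (Singletons with a head start). For $l\in[q]$ and $j\in[k]$, draw $x_{l,j}\sim\gamma$ independently. The data set contains the point
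$$\bigl(x_{l,j},\ \sqrt{\rho_0m}\,e_l\bigr)\quad\text{with label }l.$$
To generate a query, independently and uniformly draw a true class $L\in[q]$, an index $J\in[k]$, a favored class $T\in[q]$ and a head start $a\in[0,1/2]$. Set
$$\rho=\begin{cases}\rho_0(1-a)&\text{if }L=T,\\ \rho_0(1+a)&\text{otherwise.}\end{cases}$$
The query is $(Z,\ a\sqrt{\rho_0m}\,e_T)$, where $Z$ is a $\rho$-copy of $x_{L,J}$.

For large $\omega$ we have $\rho\in[\epsilon,4\epsilon]$, and all data points have norm at most $n^2$. With probability $1-o(1)$ the $x_{l,j}$ are distinct, so the data set is admissible. Otherwise we give the encoder a fixed admissible data set. Since $M$ depends on the $x_{l,j}$ only through the encoder's input $X$, independence gives
$$\sum_{l,j}I(x_{l,j};M)\le I(X;M). \tag{8}$$

### 3.2 Error Analysis

**Proposition 3.3.** *With probability $1-o(1)$, the only acceptable answer is $L$.*

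*Proof.* The squared distance from the query to point $(l,j)$, divided by $2m$, is
$$1+\frac{\rho_0(1+a^2)}2-s_{l,j},\qquad\text{where }s_{l,j}=\frac{\langle x_{l,j},Z\rangle}m+a\rho_0\mathbf 1\{l=T\}.$$
Since $m\xi^2/2\ge2\ln k$, Hoeffding's inequality shows that the following holds with probability at least $1-q/k$. The correlation $\langle x_{L,J},Z\rangle/m$ is at least $\rho-\xi$, and all other correlations are at most $\xi$.

If $L=T$, then $s_{L,J}\ge\rho_0-\xi$, and points of other classes have $s_{l,j}\le\xi$. If $L\ne T$, the corresponding bounds are $\rho_0(1+a)-\xi$ and $a\rho_0+\xi$.

In both cases the gap is at least $\rho_0-2\xi$. The normalized squared distance to $(L,J)$ is at most $1+\frac58\rho_0-\rho_0+\xi\le1$. Every point of another class therefore has squared distance larger by a factor of at least $1+\rho_0-2\xi>(1+\epsilon)^2$. ∎

### 3.3 The Value of a Stored Example

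The head start makes the benefit of storing an example at most linear in the information spent on it.

**Lemma 3.4.** *For every $v\ge0$ and $l\in[q]$,*
$$\Pr\bigl[v\rho^2>\rho_0^2\mid L=l\bigr]\le(1-1/q)\,v.$$

*Proof.* Assume $v>0$ and let $\sigma=v^{-1/2}$. Given $L$, the ratio $\rho/\rho_0$ has density $2/q$ on $[1/2,1]$ and density $2(1-1/q)$ on $[1,3/2]$. Since $q\ge2$, the second density is at least the first. Hence
$$\Pr[\rho/\rho_0>\sigma\mid L=l]\le(1-1/q)\max(3-2\sigma,0).$$
The arithmetic–geometric mean inequality gives $\sigma+\sigma+\sigma^{-2}\ge3$, so $3-2\sigma\le v$. ∎

### 3.4 Completing the Proof

*Proof of Theorem 3.1, part 1.* Each class $l$, together with $M$, is an instance of the singleton experiment. Let $R_l$ be its variable $R$, and put
$$V_l=\frac{\rho_0^2\max(R_l,0)}{(1-\zeta)\Lambda}.$$
The variable $V_l$ is independent of $(L,T,a)$.

Write $\mathrm{out}(M,z,T,a)$ for the predictor's answer. Condition on $T$, $a$ and $L=l$. Apply Lemma 2.3 to $f(M,z)=\mathbf 1\{\mathrm{out}(M,z,T,a)=l\}$, and then average over the conditioning:
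$$\Pr[\mathrm{out}(M,Z,T,a)=L]\le\Pr[\mathrm{out}(M,Z_0,T,a)=L]+\Pr[V_L\rho^2>\rho_0^2]+o(1).$$
The left side is at least $1-\delta-o(1)$ by Proposition 3.3. The first term on the right is $1/q$, because $L$ is independent of $(M,Z_0,T,a)$. Lemma 3.4 bounds the second term by $(1-1/q)\mathbb EV_L$. Therefore
$$\mathbb EV_L\ge1-\frac{q\delta}{q-1}-o(1).$$

On the other hand, Lemma 2.2 and (8) give
$$\mathbb EV_L\le\frac{\rho_0^2}{(1-\zeta)\Lambda}\Bigl(1+\frac{I(X;M)}{qk}\Bigr).$$
The claim follows from $qk=(1-o(1))n$, $\Lambda=(1-o(1))\ln n$ and $\rho_0^2=(4+o(1))\epsilon^2$. ∎

Part 2 uses the following sketch, constructed in Appendix A.

**Proposition 3.5.** *Let $n\to\infty$ and $\epsilon\to0$ with $\epsilon\ge n^{-2}$. In every dimension there is a sketch of size $(1+o(1))\,n\log n/(4\epsilon^2)$ that, for every data set and query, returns with probability $1-o(1)$ the index of a $(1+\epsilon+o(\epsilon))$-approximate nearest neighbor.*

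*Proof of Theorem 3.1, part 2.* Apply Proposition 3.5 with a parameter $(1-o(1))\epsilon$ chosen so that the approximation factor is at most $1+\epsilon$. Append the labels, using $O(n)$ bits. Let $\delta'=o(1)$ be the failure probability.

With probability $q(\delta-\delta')/(q-1)$, the encoder instead stores only a flag, and the predictor answers uniformly at random. The total error is at most $\delta$, and the expected length is as claimed. ∎

## 4 Distance-Sensitive Filters

### 4.1 Task Description and Main Result

Both parties know a radius $r>0$. Let $D$ be the distance from the query to the data set. A filter must accept with probability at least $1-\delta_-$ when $D\le r$, and with probability at most $\delta_+$ when $D>(1+\epsilon)r$.

**Theorem 4.1.** *Fix $\delta_+,\delta_->0$ with $\delta_++\delta_-<1$, and assume (1). The optimal size of a filter, in the worst case over $r$, is*
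$$(1-\delta_+-\delta_-+o(1))\frac{n\log n}{4\epsilon^2}.$$

### 4.2 Completing the Proof

*Lower bound.* Take $k=n$ and define $\omega,m,\xi,\rho_0$ as in Section 3.1. Use the points of the singleton experiment as the data set, and set $r^2=2m(1-\rho_0+\xi)$.

By Hoeffding's inequality, the following hold with probability $1-o(1)$. A $\rho_0$-copy of $U$ is within distance $r$ of $U$. An independent uniform query has squared distance at least $2m(1-\xi)>(1+\epsilon)^2r^2$ from every data point.

Apply Lemma 2.3 to the indicator of acceptance. Markov's inequality, Lemma 2.2 and the analogue of (8) give
$$1-\delta_--\delta_+-o(1)\le\Pr[\rho_0^2R>(1-\zeta)\ln n]\le\frac{\rho_0^2}{(1-\zeta)\ln n}\Bigl(1+\frac{I(X;M)}n\Bigr).$$
Rearranging proves the bound.

*Upper bound.* Let $\alpha=\epsilon(\log n)^{-1/3}$. Use Proposition 3.5, with parameter $(1-o(1))\epsilon$, to find a $(1+\epsilon-\alpha)$-approximate nearest neighbor.

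For every point, also store $O(\alpha^{-2}\log\log n)$ fresh hash bits at scale $r$, as defined in Section A.1. By (9) and Hoeffding's inequality, these bits distinguish distance at most $(1+\epsilon-\alpha)r$ from distance above $(1+\epsilon)r$ for the returned point, with probability $1-o(1)$. Their total cost is $o(\epsilon^{-2}n\log n)$.

This filter has error $\delta'=o(1)$. With probability $\delta_+-\delta'$, store only the instruction to accept every query. With probability $\delta_--\delta'$, store only the instruction to reject every query. Otherwise store the filter. ∎

## Appendix A: A Matching Sketch

We prove Proposition 3.5. One part of the sketch produces a short list of candidates, and a much smaller part selects from that list. Notation in this appendix is local.

### A.1 Selecting from a Short List

For a scale $r$, define the hash bit
$$h(x)=\lfloor\langle g,x\rangle/r+u\rfloor\bmod2,\qquad g\sim N(0,I_d),\quad u\sim\mathrm{Unif}[0,1).$$
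This is the parity of the hash of Datar et al. [DIIM04], also studied by Boufounos [Bou12].

Given $g$, the probability that $h(x)\ne h(y)$ is $\operatorname{dist}(\langle g,x-y\rangle/r,2\mathbb Z)$. Averaging the Fourier series of this triangle wave gives $\Pr[h(x)\ne h(y)]=\varphi(\|x-y\|/r)$, where
$$\varphi(s)=\frac12-\frac4{\pi^2}\sum_{i\ge1\text{ odd}}\frac{e^{-\pi^2i^2s^2/2}}{i^2}.$$
The function $\varphi$ is increasing, and $\varphi(s)\le s$ because $\operatorname{dist}(v,2\mathbb Z)\le|v|$. For an absolute constant $c_0>0$,
$$\varphi'(s)\ge4se^{-\pi^2s^2/2}\ge c_0\qquad\text{on }[1/4,2]. \tag{9}$$

The next lemma combines one sketch per scale [KOR00] with the storage of differences along a tree [IW18, IW22].

**Lemma A.1.** *Let $n^{-3}\le\alpha\le1$ and $\kappa\ge2$. There is a sketch of size $O(n\log n+n\alpha^{-2}\log(\kappa\log n))$ with the following property. Given any fixed query $y$ and nonempty set $S$ of at most $\kappa$ indices, with probability $1-o(1)$ it returns $j\in S$ satisfying $\|y-x_j\|\le(1+\alpha)\min_{i\in S}\|y-x_i\|$.*

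*Proof.* Use the $O(\log n)$ powers of two in $[1,8\Phi/\alpha]$ as scales. At each scale $r$, let $h_r$ consist of $\mu=C\alpha^{-2}\log(\kappa\log n)$ independent hash bits, rounded up, where $C$ is a large constant.

Store a minimum spanning tree of the data. For each edge $(x,x')$ of length $\ell$ and each scale $r\ge\ell/2$, store $h_r(x)-h_r(x')\in\{-1,0,1\}^\mu$.

*Size.* A vector with $N$ nonzero entries takes at most $N\log(4e\mu/N)+2$ bits: write $N$ in unary, then the support, then the signs. This bound is concave and increasing for $N\le4\mu$, and $\mathbb EN\le\mu\ell/r\le2\mu$. Summing over the geometric sequence of scales gives $O(\mu+\log n)$ expected bits per edge.

*Decoding.* Let $H_r(j)$ be the fraction of bits on which $h_r(x_j)$ and $h_r(y)$ differ. Then
$$H_r(j)-H_r(i)=\frac1\mu\bigl\langle h_r(x_j)-h_r(x_i),\ \mathbf 1-2h_r(y)\bigr\rangle.$$
The decoder can compute this whenever every edge on the tree path from $i$ to $j$ is stored at scale $r$.

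Start at any $j\in S$. Move to $i\in S$ whenever some computable difference $H_r(j)-H_r(i)$ exceeds $c_0\alpha/10$. Stop when no move exists, or after $|S|$ moves.

*Correctness.* By Hoeffding's inequality, with probability $1-o(1)$ every $H_r(j)$ with $j\in S$ is within $c_0\alpha/20$ of its mean. Each move then strictly decreases the distance to $y$, so the process ends with no move available.

Suppose the final distance $D=\|y-x_j\|$ exceeds $(1+\alpha)\|y-x_i\|$ for some $i\in S$. Then $1\le\|x_i-x_j\|<2D$ and $\alpha D/2<\|x_i-x_j\|\le2\Phi$. Hence some scale $r$ satisfies $r/2<D\le r$.

Every edge on the tree path has length at most $\|x_i-x_j\|\le2r$, so the difference at this scale is computable. By (9) its mean is at least $c_0\alpha/4$. It therefore exceeds $c_0\alpha/10$, a contradiction. ∎

### A.2 Choosing Centers

We will store each point relative to a center. The quantization error is proportional to the product of the center's distances to the point and to the query. A perceptron-style potential argument makes this product small for almost all points, whatever the query.

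**Lemma A.2.** *Let $0<\eta\le1$ and let $\kappa\ge1$ be an integer. There are $O(1+n\eta^{-2}\log n/\kappa)$ landmarks in $\mathbb R^d$, centers $c_j$, and radii $A_j\ge1/2$ of the form $\Phi2^{-i}$ with $i\ge0$, such that:*

1. *Each $c_j$ is obtained from a landmark by at most $36/\eta^2$ steps $c\leftarrow c+\frac\eta9(\ell-c)$ toward landmarks $\ell$. All these landmarks are within $3A_j$ of $x_j$, and $\|x_j-c_j\|\le A_j$.*
2. *For every $y$, all but at most $\kappa$ indices are* regular*, meaning that*
$$\|x_j-y\|\ge A_j/2\quad\text{and}\quad\|x_j-c_j\|\,\|y-c_j\|\le(\tfrac12+\eta)\|x_j-y\|^2.$$

*Proof.* Start with the origin as the only landmark, $c_j=0$ and $A_j=\Phi$. While some $y$ has more than $\kappa$ irregular indices, add $y$ as a landmark. At most one data point is at distance less than $1/2$ from $y$. Update every other irregular index, of which there are at least $\kappa$.

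To describe the update, write $D=\|x_j-y\|$, $a=\|x_j-c_j\|$ and $b=\|y-c_j\|$.

If $D<A_j/2$, *reset*: set $c_j=y$ and halve $A_j$. The new radius exceeds $D\ge1/2$.

Otherwise, take one step toward $y$. In this case $a\le A_j\le2D$, $b\le3D$ and $ab>(\frac12+\eta)D^2$. The inequality $D^2/2<a(a+D)$ gives $D<3a\le3A_j$, so the new landmark is close enough. Moreover,
$$2\langle x_j-c_j,y-c_j\rangle=a^2+b^2-D^2\ge2ab-D^2>2\eta D^2.$$
The step therefore decreases $a^2$ by at least
$$\frac\eta9\cdot2\eta D^2-\frac{\eta^2}{81}\cdot9D^2=\frac{\eta^2D^2}9\ge\frac{\eta^2A_j^2}{36}.$$

Each index has $O(\log n)$ resets, with at most $36/\eta^2$ consecutive steps between them. Dividing the total number of updates by $\kappa$ bounds the number of landmarks. ∎

### A.3 Completing the Proof

Set
$$\eta=\max\{\sqrt\epsilon,(\ln n)^{-1/3}\},\quad\alpha=\eta\epsilon,\quad\kappa=\lceil\log^5n\rceil,\quad\theta=\frac{\sqrt{2\ln n}}{2\epsilon}.$$
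Apply Lemma A.2, which gives $O(n/\log^3n)$ landmarks. Write $c_j=\sum_\ell\pi_{j\ell}\ell$ for the resulting convex combination, and put $w_j=x_j-c_j$.

We may assume $\|y\|\le3\Phi/\epsilon$, since otherwise every answer is acceptable.

**Encoding.** The sketch has four parts.

1. *Landmarks.* Store $G\ell$ for each landmark, where $G$ is a shared, normalized Gaussian matrix with $O(\alpha^{-2}\log n)$ rows. By the Johnson–Lindenstrauss lemma [JL84], with probability $1-o(1)$ it preserves the squared norms of any $O(n)$ fixed vectors to within $1\pm\alpha$. We apply this to all $\ell$ and $y-\ell$.

2. *Residuals.* We use the threshold quantizer of Hadar and Shayevitz [HS19]. If $w_j=0$, put $\hat w_j=0$. Otherwise let $u_j=w_j/\|w_j\|$, and take a fresh shared list of $\lceil3ne^{(\theta+1)^2/2}\rceil$ standard Gaussian vectors. Let $g_j$ be the first with $\langle g_j,u_j\rangle\in[\theta,\theta+1]$. One exists except with probability $e^{-n}$. Store its index and the scalar multiplying it in
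$$\hat w_j=\frac{\|w_j\|}{\langle g_j,u_j\rangle}g_j.$$

3. *Bookkeeping.* For each $j$, store $A_j$, the sequence of landmarks defining $c_j$, and
$$e_j=\|w_j\|^2+2\langle\hat w_j,c_j\rangle-\sum_\ell\pi_{j\ell}\|\ell-c_j\|^2.$$

4. *Selector.* Store the sketch of Lemma A.1 for lists of length $2\kappa+1$, using independent coins.

The decoder estimates $D_j^2=\|y-x_j\|^2$ by
$$E_j=\sum_\ell\pi_{j\ell}\|Gy-G\ell\|^2-2\langle\hat w_j,y\rangle+e_j.$$
With probability $1-o(1)$, all stored reals, all $\langle g_j,y\rangle$ and $\|Gy\|$ are bounded by $n^{O(1)}$. Storing each real with $O(\log n)$ bits then changes $E_j$ by at most $\alpha/4\le\alpha A_j^2$.

**Size.** The Gaussian indices take
$$n\Bigl(\frac{(\theta+1)^2}{2\ln2}+O(\log n)\Bigr)=(1+o(1))\frac{n\log n}{4\epsilon^2}$$
bits. The landmarks take $O(n/\epsilon^2)$ bits. The scalars and bookkeeping take $O(n\eta^{-2}\log n)$, and the selector takes $O(n\log n+n\alpha^{-2}\log\log n)$. Each of these three terms is $o(\epsilon^{-2}n\log n)$.

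**Accuracy of the estimates.** We have the identity
$$D_j^2=\sum_\ell\pi_{j\ell}\bigl(\|y-\ell\|^2-\|\ell-c_j\|^2\bigr)+\|w_j\|^2-2\langle w_j,y-c_j\rangle.$$
The choice of $g_j$ does not depend on its component orthogonal to $u_j$, so that component remains standard Gaussian. Hence, for standard normal variables $N_j$,
$$|\langle\hat w_j-w_j,y-c_j\rangle|\le\|w_j\|\,\|y-c_j\|\,|N_j|/\theta.$$
Every landmark used by $j$ is within $D_j+3A_j$ of $y$. Therefore
$$|E_j-D_j^2|\le2\alpha(D_j+3A_j)^2+4\epsilon\|w_j\|\,\|y-c_j\|\frac{|N_j|}{\sqrt{2\ln n}}. \tag{10}$$

Let $j^*$ be a nearest neighbor. By Gaussian tail bounds, with probability $1-o(1)$ we have $|N_j|\le\sqrt{2\ln n}$ for all $j$, and $|N_{j^*}|\le\eta\sqrt{2\ln n}$. Assume these events. Since $\|w_j\|\le A_j$ and $\|y-c_j\|\le D_j+A_j$, the error in (10) is $O(\epsilon)(D_j^2+A_j^2)$ for every $j$.

**The list.** Let $S_1=\{j:E_j<A_j^2/8\}$. For small $\epsilon$, it contains every index with $D_j<A_j/4$ and no index with $D_j\ge A_j/2$. All its members are irregular, so $|S_1|\le\kappa$. Let $S_2$ consist of the $\kappa+1$ indices with the smallest estimates.

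Suppose $j^*\notin S_1\cup S_2$. Then $A_{j^*}\le4D_{j^*}$, so (10) gives
$$E_{j^*}\le(1+O(\alpha))D_{j^*}^2.$$
The set $S_2$ contains a regular index $j$. For this index, (10) gives
$$(1-2\epsilon-O(\alpha))D_j^2\le E_j\le E_{j^*}.$$
Since $\epsilon^2\le\alpha$, it follows that $D_j\le(1+\epsilon+O(\alpha))D_{j^*}$.

In every case, $S_1\cup S_2$ contains a $(1+\epsilon+O(\alpha))$-approximate nearest neighbor. The list is independent of the selector's coins. Applying the selector loses a further factor $1+\alpha$, and $\alpha=o(\epsilon)$. This proves Proposition 3.5. ∎
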